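# Sharp Generalization Rates for Pareto Front Learning on Maximin Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto front learning (PFL) fits a model of an entire Pareto front to $N$ Pareto objectives. The UMOEA/D method chooses these objectives by maximizing their minimal distance. Its generalization bound contains a Wasserstein term with no established rate, and it cannot decay faster than $N^{-1/(2d)}$ on a front of dimension $d=m-1$. We prove the rate $N^{-2/(3d)}$ for every $C^2$ front and any number $m$ of objectives. On fronts of constant curvature we prove the rate $N^{-1/d}$, which no design can beat. For three and four objectives we show that the exponent $2/(3d)$ is optimal, so maximin designs can generalize polynomially worse than independent uniform samples. For three objectives, the slow exponent occurs on a smooth front exactly when its Gaussian curvature is not constant.

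## 1 Introduction

Design and learning tasks with $m$ conflicting objectives have a whole set of optimal trade-offs, the Pareto front (PF). An algorithm can return only finitely many of its points. It therefore matters how well a model fitted to those points describes the rest of the front.

Zhang et al. (2024a) choose the points by maximizing their minimal pairwise distance. Their main result, Theorem 4.7, bounds the gap $\tilde\epsilon$ between the population and empirical risks of a PFL model:

$$\tilde\epsilon\le 2\mathcal H_{m-1}(\mathcal T)AA'LL'\delta_v+2CA^2\sqrt{\mathcal W_1(\mathcal U,\widetilde Y_N)+\delta_v}.\tag{1}$$

Here $\mathcal U$ is the uniform distribution on the front $\mathcal T$, $\widetilde Y_N$ is the empirical distribution of the design, $\delta_v$ is the largest diameter of a Voronoi cell, and $A,A',L,L'$ are regularity constants.

### 1.1 Challenges for obtaining a rate

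Let $d=m-1$. Since $\delta_v\gtrsim N^{-1/d}$, the right side of (1) is at least of order $N^{-1/(2d)}$. Kantorovich duality removes the square root at once. The difficulty lies in $\mathcal W_1$ itself. Zhang et al. (2024a, Remark 4.8) observe that it tends to zero and leave its rate undetermined.

Separation and covering radii cannot supply a rate, because a well-separated set with a small covering radius may be twice as dense in one region as in another. An upper bound must use optimality, although optimal packings are unknown in most dimensions. A lower bound must show that curvature makes every packing less dense. With four objectives, this requires handling the uncountably many densest packings of $\mathbb R^3$.

### 1.2 Contributions

1. We replace (1) by the explicit rate $N^{-2/(3d)}$, for every $m$ and every $C^2$ front. The bound also covers approximate maximizers.
2. We prove the optimal rate $N^{-1/d}$ for curves and for fronts of constant curvature.
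3. We prove that the exponent $2/(3d)$ is attained for $m=3$ and $m=4$. For $m=3$ we determine which smooth fronts attain it.

## 2 Multiobjective preliminaries

For a problem $\min_x(f_1(x),\dots,f_m(x))$, the PF $\mathcal T\subset\mathbb R^m$ is the set of non-dominated objective vectors. We call $\mathcal T$ a **$C^2$ front** if it is the compact closure of a connected open subset $\mathcal T^\circ$, with Lipschitz or empty boundary, of a $d$-dimensional $C^2$ submanifold of $\mathbb R^m$. It is **smooth** if that submanifold is $C^\infty$. Curvature always means intrinsic curvature. We write $|S|$ for $d$-dimensional volume and $B(x,r)$ for an open ball.

A set is **$\delta$-separated** if its pairwise distances are at least $\delta$. Let $N_{\rm pack}(\delta)$ be the largest size of a $\delta$-separated subset of $\mathcal T$ in the Euclidean distance. A **maximin design** $Y_N$ is an $N$-point subset of $\mathcal T$ with the largest possible separation $\delta_N$. Volume comparison gives $N_{\rm pack}(\delta)\asymp\delta^{-d}$ and $\delta_N\asymp N^{-1/d}$.

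Let $h_*$ be the weight-to-objective map, a bijection from a set of weights onto $\mathcal T$. A PFL model $\tilde h$ has loss $\ell(y)=\|(\tilde h-h_*)(h_*^{-1}(y))\|^2$. For fixed $A,L>0$, the **generalization error** of a design $Y$ is

$$\mathcal E(Y)=\sup_{\tilde h}\Big|\int\ell\,d\mathcal U-\frac1{\#Y}\sum_{y\in Y}\ell(y)\Big|.$$

The supremum is over models for which $\tilde h-h_*$ is $L$-Lipschitz and bounded by $A$. We write $\mathcal W_1(Y)$ for the Euclidean 1-Wasserstein distance between $\mathcal U$ and the empirical distribution of $Y$. Constants $c,C>0$ may change between lines and never depend on $N$ or $\delta$.

## 3 Related work

### 3.1 Uniform designs

Borodachov, Hardin and Saff (2007) prove that maximin designs equidistribute, without a rate. Zhang et al. (2024b) show that on a PF their fill distance is optimal up to a constant factor. Wasserstein rates are known for other extremal sets, such as Fekete points (Lev and Ortega-Cerdà, 2012) and Green energy minimizers (Steinerberger, 2019). We know of no earlier sharp rate for maximin designs on curved manifolds.

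### 3.2 Packing and rigidity

Our proofs use several existing ideas. Packing a curved surface with flat patches goes back to Habicht and van der Waerden (1951); see also Steinerberger (2026). Local replacement, loosening by expansion and weighted comparison of packings appear in Kuperberg (2000). Defining density through invariant random packings follows Bowen and Radin (2003).

The lower bounds start from the local inequalities of Fejes Tóth (1972) and of Hales and Ferguson (Hales, 2005; Hales and Ferguson, 2006). Böröczky, Radchenko and Ramos (2023) study stability of densest packings in dimensions 8 and 24. Crystalline reference charts are used by Theil (2006) and by Flatley and Theil (2015). Testing rigidity on segments that avoid a small bad set follows Chambolle, Conti and Francfort (2016). Our treatment of twins is in the spirit of laminate rigidity (Dolzmann and Müller, 1995) and uses the freeness of tetrahedral reflections (Świerczkowski, 1959).

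## 4 Generalization of PFL on maximin designs

### 4.1 From risk to transport

The first step is standard.

**Lemma 4.1.** If $h_*^{-1}$ is $L'$-Lipschitz, then $\mathcal E(Y)\le2ALL'\,\mathcal W_1(Y)$. If $h_*$ is Lipschitz, then $\mathcal E(Y)\ge c\,\mathcal W_1(Y)$.

*Proof.* The loss is $2ALL'$-Lipschitz, so Kantorovich duality gives the first claim. For the second, let $f$ be 1-Lipschitz with $0\le f\le D=\operatorname{diam}\mathcal T$, and let $u$ be a unit vector. For a small $\alpha>0$ independent of $f$, the model $\tilde h=h_*+\alpha\sqrt{D+f\circ h_*}\,u$ is admissible. Its loss is $\alpha^2(D+f)$. Take the supremum over $f$. ∎

### 4.2 Local density of a maximin design

Let $\mathbb X_K$ be the simply connected $d$-dimensional space of constant curvature $K$. Let $\rho_K(\delta)$ be the supremum of the intensities of isometry-invariant random $\delta$-separated subsets of $\mathbb X_K$. For fixed $K$ and small $\delta$, we have $\rho_K(\delta)\asymp\delta^{-d}$.

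**Definition 4.2.** A set $U\subset\mathcal T$ is **$(K,R,\eta)$-modelled** if, for each $p\in U$, there is an injective $C^1$ map from $\mathcal T^\circ\cap B(p,R)$ into a ball of radius $\frac12(1+|K|)^{-1/2}$ in $\mathbb X_K$ whose differential has all singular values in $[1-\eta,1+\eta]$.

**Proposition 4.3 (Local density).** Let $Y\subset\mathcal T$ be $\delta$-separated, and put $\Delta=\delta^d(N_{\rm pack}(\delta)-\#Y)$. Let $U$ be $(K,R,\eta)$-modelled, with $R\le1$ and $\xi=\eta+\delta/R$ sufficiently small. Every 1-Lipschitz $f:\mathcal T\to[0,1+\operatorname{diam}\mathcal T]$ vanishing outside $U$ satisfies

$$\Big|\frac1{\rho_K(\delta)}\sum_{Y}f-\int_{\mathcal T}f\Big|\le C\xi\int_{\mathcal T}f+C(\delta+\Delta).$$

For $Y=Y_N$ and $\delta=\delta_N$, we have $\Delta\le C\delta$. The constants depend only on $\mathcal T$ and $K$.

The proof is in Appendix A.

### 4.3 Curvature lowers the density

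Let $v_2=\sqrt3/2$ and $v_3=1/\sqrt2$. These are the volumes per point of the triangular and face-centered cubic (fcc) lattices with minimal distance 1.

**Proposition 4.4 (Density loss).** Let $M$ be a smooth Riemannian manifold of dimension $d\in\{2,3\}$. Let $\psi\ge0$ be smooth, compactly supported, and positive at a point where the curvature tensor is nonzero. For every $a>0$ and all sufficiently small $\delta$, every $\delta$-separated $Y\subset M$ satisfies

$$v_d\,\delta^d\sum_Y\psi\le\int_M\psi-\delta^{2/3+a}.$$

The proof occupies Appendices B–D.

### 4.4 PFL generalization rates

**Theorem 4.5.** Assume the following.

1. (Function smoothness.) The map $h_*^{-1}$ is $L'$-Lipschitz.
2. (Manifold property.) $\mathcal T$ is a $C^2$ front of dimension $d=m-1$.

Let $(Y_N)$ be any sequence of maximin designs. Then, with $C$ depending only on $\mathcal T$:

**(a)** For every $m\ge2$,
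$$\mathcal E(Y_N)\le C\,ALL'\,N^{-2/(3d)}.$$
More generally, an $N$-point design $Y$ with separation at least $(1-\tau)\delta_N$, where $0\le\tau\le\frac12$, has $\mathcal E(Y)\le C\,ALL'(N^{-2/(3d)}+\tau)$.

**(b)** If $m=2$, or if $\mathcal T$ is smooth with constant sectional curvature, then $\mathcal E(Y_N)\le C\,ALL'\,N^{-1/d}$.

If $h_*$ is also Lipschitz, the following hold.

**(c)** Every $N$-point design has $\mathcal E(Y)\ge cN^{-1/d}$.

**(d)** Let $m\in\{3,4\}$ and let $\mathcal T$ be smooth. If its curvature tensor vanishes at an interior point but not identically, then
$$\mathcal E(Y_N)=N^{-2/(3d)+o(1)}.$$

**(e)** Let $m=3$ and let $\mathcal T$ be smooth with non-constant Gaussian curvature. Then
$$\limsup_{N\to\infty}\frac{\log\mathcal E(Y_N)}{\log N}=-\frac13.$$

The same statements hold for $\mathcal W_1$, without the factor $ALL'$ and without assumptions on $h_*$.

The proof is in Appendix E.

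**Remark 4.6 (Comparison with (1)).** Part (a) is smaller than the right side of (1) by a factor $O(N^{-1/(6d)})$, whatever the value of the Wasserstein term there. We require a $C^2$ front, whereas (1) is stated for a differentiable one.

**Remark 4.7 (Comparison with random designs).** For $d\ge2$, independent uniform samples have $\mathbb E\,\mathcal W_1\le N^{-1/d+o(1)}$ (Dudley, 1969). On the fronts in (d), they therefore beat every maximin design by a power of $N$.

## 5 Benchmark fronts

Let $\pi$ be the orthogonal projection onto $\{\sum_i y_i=0\}$. For small $t>0$, consider the quartic front

$$\Big\{y\ge0:\ \sum_iy_i+t\|\pi y\|^4=1\Big\}.$$

Its points are mutually non-dominated, and its radial parametrization by the weight simplex is bi-Lipschitz. Its second fundamental form vanishes at the center and is definite elsewhere. By the Gauss equation, part (d) applies.

| Front | Objectives | $\mathcal W_1(Y_N)$ |
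|---|---|---|
| ZDT1, 2, 4, 6 (parabolic arcs) | $2$ | $\Theta(N^{-1})$ |
| DTLZ1 (simplex) | any $m$ | $\Theta(N^{-1/(m-1)})$ |
| DTLZ2–4 (spherical orthant) | any $m$ | $\Theta(N^{-1/(m-1)})$ |
| Quartic | $3$ | $N^{-1/3+o(1)}$ |
| Quartic | $4$ | $N^{-2/9+o(1)}$ |

## 6 Conclusions and future directions

The worst-case generalization exponent of maximin designs is $1$, $1/3$ and $2/9$ for two, three and four objectives respectively. For $m\ge5$ we have proved the upper bound $N^{-2/(3d)}$ but not its sharpness. Removing the $o(1)$ in part (d) is also left open here.

## Appendix A. Proof of Proposition 4.3

Given a cubical grid in $\mathbb R^m$, call a point of $\mathcal T$ *deep* if it is more than $3\delta$ from the walls and from $\partial\mathcal T$. The $3\delta$-neighborhood of $\partial\mathcal T$ has volume $O(\delta)$ and contains $O(\delta^{1-d})$ points of any $\delta$-separated set. For a uniformly shifted grid of side comparable to $R$, every other point is deep with probability $1-O(\delta/R)$.

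**Lemma A.1.** $N_{\rm pack}(\delta_N)\le N+C\delta_N^{1-d}$.

*Proof.* Let $Z$ be $\delta$-separated, where $\delta=\delta_N$. Some grid of fixed small side $r$ leaves at most $C\delta^{1-d}$ points of $Z$ not deep. Delete these.

In each cube, write the manifold as a graph $(u,F(u))$ over a tangent plane at a point of that cube. Move the remaining points by $u\mapsto(1+t)u$. At $t=0$, half the squared distance of two points in one cube has derivative

$$|u-u'|^2+(F(u)-F(u'))\big(DF(u)u-DF(u')u'\big)\ge(1-Cr^2)|u-u'|^2>0.$$

For small $t>0$, the points stay in $\mathcal T$ and all their distances exceed $\delta_N$. Hence there are fewer than $N$ of them. ∎

**Lemma A.2.** If $Y,Z\subset\mathcal T$ are $\delta$-separated and $f\ge0$ is 1-Lipschitz, then
$$\sum_Zf\le\sum_Yf+\delta\,\#Z+(N_{\rm pack}(\delta)-\#Y)\max f.$$

*Proof.* The set $\{z\in Z:f>t+\delta\}\cup\{y\in Y:f\le t\}$ is $\delta$-separated. Thus
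$$\#\{z:f>t+\delta\}\le\#\{y:f>t\}+N_{\rm pack}(\delta)-\#Y.$$
Integrate over $0\le t\le\max f$. ∎

**Lemma A.3.** A finite $\delta$-separated set $S\subset\mathbb X_K$ satisfies $\#S\le\rho_K(\delta)|S^\delta|$, where $S^\delta$ is its open $\delta$-neighborhood.

*Proof.* Place copies of $S$ according to a Poisson process on the isometry group, and discard every copy within $2\delta$ of another. The group is unimodular. So, for some $\lambda>0$, the surviving points have intensity $\lambda\#S$ and their $\delta$-neighborhood has volume fraction $\lambda|S^\delta|$.

Take an independent invariant $\delta$-separated set of intensity $\rho'$. Delete its points in that neighborhood and insert the copies. This gives
$$\rho'(1-\lambda|S^\delta|)+\lambda\#S\le\rho_K(\delta).$$
Let $\rho'\to\rho_K(\delta)$. ∎

*Proof of Proposition 4.3.* The assertion about $Y_N$ is Lemma A.1. Write $\rho=\rho_K(\delta)$ and take a uniformly shifted grid of cubes of diameter $R/2$.

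For each cube $q$ meeting $U$, compose the modelling map with a radial dilation of $\mathbb X_K$ by a factor $1+t$. On the ball in Definition 4.2, this dilation has singular values $1+\theta t$ with $\frac12\le\theta\le2$ when $|t|$ is small. We obtain injective maps $F_+$ and $F_-$ on $\mathcal T^\circ\cap q$, with singular values in $[1,1+C\xi]$ and $[1-C\xi,1-\delta]$ respectively.

**(Lower bound.)** Take an independent invariant $\delta$-separated set $\Xi$ of intensity at least $(1-\delta)\rho$. Let $Z$ consist of the deep points of $F_-^{-1}(\Xi)$ in all these cubes.

Two deep points at distance less than $\delta$ are joined inside one cube by a geodesic of length less than $\delta(1+C\delta^2)$. Their images would be closer than $\delta$, so $Z$ is $\delta$-separated. Also
$$\mathbb E\sum_Zf\ge\rho\Big((1-C\xi)\int f-C\delta\Big).$$
Lemma A.2 gives the lower bound on $\sum_Yf$.

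**(Upper bound.)** Let $S$ be the set of deep points of $Y\cap q$ with $f>t$. The geodesic $\delta$-ball about $y\in S$ lies in $\mathcal T^\circ\cap q\cap\{f>t-\delta\}$ and contains no other point of $Y$. By path lifting, its image under $F_+$ contains the $\delta$-ball about $F_+(y)$.

Since $F_+$ is injective, $F_+(S)$ is $\delta$-separated. Lemma A.3 gives
$$\#S\le\rho(1+C\xi)\,|\mathcal T\cap q\cap\{f>t-\delta\}|.$$
Integrate over $t>0$, sum over $q$, and average over the grid:
$$(1-C\delta/R)\sum_Yf\le\rho(1+C\xi)\int(f+\delta)+C\delta^{1-d}.$$
This is the upper bound. ∎

## Appendix B. A weighted packing inequality

In Appendices B–D, $d\in\{2,3\}$.

### B.1 Ideal packings

An *ideal packing* is a congruent copy of the unit triangular lattice if $d=2$. If $d=3$, it is any close-packed stacking of unit triangular layers, also called a Barlow packing. We use these standard facts.

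- Its Delaunay *cells* are unit regular triangles, or unit regular tetrahedra and octahedra.
- Each point is a vertex of six triangles, or of eight tetrahedra and six octahedra.
- Its covering radius is at most $1/\sqrt2$, and its squared distances lie in $\frac13\mathbb Z$.
- Each point is the centroid of its Voronoi cell.

An *ideal shell* is the set of vectors from a point of an ideal packing to its nearest neighbors. A nonempty 1-separated set in which every point has an ideal shell is an ideal packing. For $d=3$, see Hales (2012, §1.3).

For a set $X\subset\mathbb R^d$, define the *defect*

$$e_X(z)=\min\Big\{1,\ \inf_{P\text{ ideal}}\ \max_{p\in P,\,|p-z|\le10}\operatorname{dist}(p,X)\Big\}.$$

It is upper semicontinuous. Suppose $X$ is $0.9$-separated and every point of $P$ in a ball is sufficiently close to $X$. Then the nearest-point matching is a bijection away from the boundary of that ball, because $1/\sqrt2<0.9$.

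**Proposition B.1.** Let $X$ be 1-separated and let $\varphi\ge0$ be $C^2$ with compact support. There are absolute constants such that

$$\int\varphi-v_d\sum_X\varphi\ \ge\ c\int\varphi\,e_X-C\,\mathrm{Err},\qquad \mathrm{Err}=\|\nabla\varphi\|_\infty\int_\Omega e_X+\|\nabla^2\varphi\|_\infty|\Omega|,$$

where $\Omega$ is the $C$-neighborhood of the support of $\varphi$.

### B.2 The local inequalities

A packing is *saturated* if no point can be added. In a saturated 1-separated planar set, each Voronoi cell has area at least $v_2$, with equality only for the regular hexagon (Fejes Tóth, 1972).

In space we use the following form of the Hales–Ferguson theorem. The construction is in Hales and Ferguson (2006), and the inequality and its equality case are Theorems 1.5–1.7 of Hales (2005). We state it in their normalization, with separation 2.

For a saturated packing, space is divided, up to null sets, into certain simplices $Q$ (the *$Q$-system*) and sets $V_x$, one for each center $x$. The set $V_x$ is the part of the V-cell of $x$ outside the simplices, and lies within a bounded distance of $x$.

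- **(H1)** Each $Q$ has centers as vertices, five edges at most $2.51$, and a sixth at most $\sqrt8$. A point outside the simplices belongs to $V_x$ for its nearest center $x$, unless the segment to $x$ crosses a triangle of other centers with two sides at most $2.51$ and the third at most $\sqrt8$.

- **(H2)** Let $Q_x$ be the part of $Q$ nearest to its vertex $x$, let $\mathrm{sol}(Q,x)$ be the solid angle there, and let $\delta_{\rm oct}$ be the packing density in a regular octahedron. Let $\mathrm{vor}(Q,x)$ be the analytic function of the edge lengths that equals $4(\mathrm{sol}(Q,x)/3-\delta_{\rm oct}|Q_x|)$ when $Q$ contains its circumcenter. Each vertex has a uniformly bounded score, which we write as $4(\mathrm{sol}(Q,x)/3-\delta_{\rm oct}\,a(Q,x))$. Then $\sum_xa(Q,x)=|Q|$. If all edges are at most $2.51$, or if $Q$ is one of four quarters of an octahedron, each score is a convex combination of the four values $\mathrm{vor}(Q,\cdot)$.

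- **(H3)** We have $|V_x|+\sum_{Q\ni x}a(Q,x)\ge\sqrt{32}$. The left side is a continuous function on a compact space of marked local configurations, the decomposition stars. At equality, the neighbors of $x$ form an ideal shell.

The inequality in (H3) is their bound of $8\,pt$ on the total score, written in terms of volume.

### B.3 Proof of Proposition B.1

Assume first that $X$ is saturated. For $x\in X$, put

$$b(x)=\min\Big\{1,\inf_{S\text{ ideal shell}}\max_{u\in S}\operatorname{dist}(x+u,X)\Big\},\qquad \mathrm{ex}(x)=\sum_{x'\in X,\ 0<|x'-x|<1.1}(|x'-x|-1).$$

Every direction is within $45^\circ$ of a shell vector, so a nearly ideal shell leaves no room for another point within distance $1.1$. Hence

$$\mathrm{ex}(x)\le Cb(x),\qquad b(x)\le Ce_X(z)\quad\text{for }|z-x|\le1.\tag{2}$$

**(Local structure.)** There are constants $\kappa,r>0$ with the following property. Call $x$ *regular* if $b\le\kappa$ on $X\cap B(x,r)$. Then $X$ matches an ideal packing on $B(x,100)$ with error at most

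$$C\sum_{X\cap B(x,r)}\mathrm{ex}.\tag{3}$$

Indeed, compactness and the characterization by shells give a matching on $B(x,110)$ with any prescribed small error. Regular triangles, tetrahedra and octahedra are infinitesimally rigid, and their edge lengths are local coordinates modulo isometries. So each matched cell is within (3) of a rigid copy of the ideal cell. The rigid motions of two cells sharing a facet agree up to (3). Chaining boundedly many cells proves the claim. By decreasing $\kappa$ and using (2), we make (3) as small as needed.

Put $b^*(x)=\sum_{X\cap B(x,r)}b$. Let $t(x)=\mathrm{ex}(x)$ at regular points and $t(x)=1$ at the others. Then

$$t(x)\le Cb^*(x),\qquad b^*(x)\le C\int_{B(x,r+1)}e_X,\qquad e_X(z)\le C\sum_{X\cap B(z,r+1)}t.\tag{4}$$

In a sum with weights $O(b^*)$, we may therefore move the argument of $\varphi$ a bounded distance at total cost $O(\mathrm{Err})$.

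**(Irregular points.)** We construct functions $\omega_x$, supported in $B(x,C)$ and bounded in $L^1$, such that

$$\sum_x\omega_x=1,\qquad\int\omega_x\ge v_d+c\,\mathbf 1_{b(x)>\kappa},\qquad\Big|\int(w-x)\,\omega_x(w)\,dw\Big|\le Cb^*(x).\tag{5}$$

For $d=2$, take the indicators of the Voronoi cells. For $d=3$, rescale (H1)–(H3) to separation 1 and take

$$\omega_x=\mathbf 1_{V_x}+\sum_{Q\ni x}\Big(\mathbf 1_{Q_x}+\frac{a(Q,x)-|Q_x|}{|Q|}\mathbf 1_Q\Big).$$

The first property is immediate. The second follows from the local inequality, its equality case and compactness. The third is trivial at irregular points. At a regular point with matching error $\varepsilon\le Cb^*(x)$, it suffices to show that $\omega_x$ is within $O(\varepsilon)$ in $L^1$ of the indicator of the ideal Voronoi cell. This is clear for $d=2$.

For $d=3$, each nearby $Q$ is $\varepsilon$-close to a regular tetrahedron, or is one of four quarters of a nearly regular octahedron. Both ideal shapes contain their circumcenters. In each, the four values of $\mathrm{vor}$ coincide. For the tetrahedron this is symmetry. For the quarter they all vanish, since each $Q_x$ is a half or a quarter of an octahedral corner. By (H2), $a(Q,x)=|Q_x|+O(\varepsilon)$.

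In an ideal packing, the triangles and simplices in (H1) that do not have a given center as a vertex miss the interior of its Voronoi cell. So, after perturbation, $V_x\cup\bigcup_QQ_x$ differs from the ideal cell only within $O(\varepsilon)$ of the ideal Voronoi walls. This proves (5).

Write $\mathcal D=\int\varphi-v_d\sum_X\varphi$. Taylor expansion in $\int\varphi=\sum_x\int\varphi\,\omega_x$ gives $\mathcal D\ge c\sum_{b>\kappa}\varphi-C\,\mathrm{Err}$. Every irregular point is within $r$ of a point with $b>\kappa$, so

$$\mathcal D\ge c\sum_{\text{irregular}}\varphi-C\,\mathrm{Err}.\tag{6}$$

**(Regular points.)** Consider the perturbed cells, that is, the convex hulls of matched vertex sets, that have a regular vertex. Their interiors are disjoint, since near a regular point they belong to a small perturbation of a tiling.

The volume of a cell is a smooth function of its edge lengths. At the regular cell, its partial derivatives are equal by symmetry and positive by homogeneity. All edges have length at least 1. So the volume exceeds the regular volume by at least $c$ times the total excess edge length.

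The centroid of a cell differs from the mean of its vertices by $O(b^*)$. At total cost $O(\mathrm{Err})$, we may thus replace the mean of $\varphi$ over each cell by its mean over the vertices. In an ideal packing, dividing each cell's volume equally among its vertices gives each point $v_d$. Therefore

$$\mathcal D\ge c\sum_{\text{regular}}\varphi\,\mathrm{ex}-v_d\sum_{\text{irregular}}\varphi-C\,\mathrm{Err}.\tag{7}$$

Adding a large multiple of (6) to (7) gives $\mathcal D\ge c\sum\varphi\,t-C\,\mathrm{Err}$. Now (4) proves the saturated case.

**(Unsaturated sets.)** Extend $X$ to a saturated set $X'$. Then
$$e_{X'}(z)\le e_X(z)\le e_{X'}(z)+\#\big((X'\setminus X)\cap B(z,12)\big).$$
Each added point $p$ contributes $v_d\varphi(p)$ to the difference between the two values of $\mathcal D$. Also $e_X\ge1-1/\sqrt2$ on $B(p,1)$. Hence replacing $\varphi(p)$ by its mean on $B(p,12)$ costs $O(\mathrm{Err})$ in total. The inequality for $X$ follows from that for $X'$. ∎

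## Appendix C. Rigidity of nearly ideal packings

Throughout this appendix, $X\subset\mathbb R^d$ is $0.9$-separated and $e=e_X$. Put $\bar e(w)=\int_{B(w,1)}e$ and $G=\{\bar e<\kappa_1\}$, where $\kappa_1$ is a small absolute constant.

### C.1 Charts and developments

For $w\in G$, some ideal packing $P$ matches $X$ on $B(w,9)$ with error at most $\bar e(w)$. Extend the matching $P\to X$ affinely over triangles and tetrahedra. On an octahedron, send the center to the mean of the six matched vertices, and extend affinely over the eight cones. The result is $C\bar e(w)$-close to the identity in $W^{1,\infty}$. So is its inverse $\phi_w$, which we restrict to $B(w,5)$.

A *chart at $w$* is a map $T\circ\phi_w$, where $T$ is an isometry. It comes with the ideal packing $TP$.

Two overlapping charts differ by an isometry. Indeed, near any point of the overlap, corresponding squared distances in the two ideal packings are close and lie in $\frac13\mathbb Z$, so they are equal. The resulting isometry carries Delaunay cells to Delaunay cells, and the overlap is connected.

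A *development* over an open subset of $G$, or along a path in $G$, is a choice of a chart $\sigma_w$ at each point such that sufficiently near charts agree. We write $\phi(w)=\sigma_w(w)$. A chart continues uniquely along any path, and continuation is homotopy invariant. Continuation around a loop changes the chart by an isometry, the *holonomy*. A development is *$E$-close* if $|\sigma_w-\mathrm{id}|\le E$ on $B(w,5)$ for every $w$.

**Proposition C.1 (Rigidity).** For each $\gamma\in(0,1)$ there is $H$ with the following property. If $R$ is large and
$$\int_{B(0,11HR)}e\le R^{d-1-\gamma},$$
then some open set $G_*\subset G\cap B(0,R)$ carries a $\frac1{10}$-close development. Moreover, the proportion of pairs in $B(0,R)$ whose segment leaves $G_*$ is $O_\gamma(R^{-\gamma/4})$.

We need two lemmas. The first says that an approximately straight development preserves lengths accurately.

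**Lemma C.2.** Let $w_t=(1-t)x+ty$ be a segment with a $\frac1{10}$-close development. Let $g$ be a Riemannian metric with a minimizing geodesic $c:[0,1]\to\mathbb R^d$ from $x$ to $y$ such that $|c(t)-w_t|\le1$. Suppose that, on $B(w,2)$, the chart at $w$ takes $g$-lengths to Euclidean lengths up to a factor $1+\lambda(w)\le2$. Then

$$\big|d_g(x,y)-|\phi(x)-\phi(y)|\big|\le C\int_{[x,y]}\lambda.$$

For the Euclidean metric we may take $\lambda=C\bar e$.

*Proof.* The path $\sigma_{w_t}(c(t))$ joins $\phi(x)$ to $\phi(y)$ with speed at most $(1+\lambda(w_t))d_g(x,y)$. The path $\sigma_{w_t}^{-1}((1-t)\phi(x)+t\phi(y))$ joins $x$ to $y$ with $g$-speed at most $(1+\lambda(w_t))|\phi(x)-\phi(y)|$. Both distances are $O(|x-y|)$. Integrate the speeds. ∎

### C.2 The twin tree

Let $d=3$. The edge vectors of an ideal cell generate an fcc lattice. Form a graph whose vertices are the rotated unit fcc lattices, and join each to its reflections in its four close-packed planes.

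This graph is a forest. To see this, use the coordinates of $D_3$ and the normals $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$. The reflections satisfy $3s_i\equiv n_in_i^{\mathsf T}\pmod3$, and $n_i\cdot n_j=-1$ for $i\ne j$. A nonempty reduced word therefore has
$$3^ks_{i_1}\cdots s_{i_k}\equiv\pm n_{i_1}n_{i_k}^{\mathsf T}\not\equiv0\pmod 3.$$
Its matrix is not integral, so it does not preserve $D_3$.

Each edge $\mathsf a$ has a unit mirror normal $n_{\mathsf a}$. Distinct edges with a common vertex satisfy $|n_{\mathsf a}\cdot n_{\mathsf b}|=\frac13$. Adjacent lattices satisfy $\Lambda'\subset\frac13\Lambda$.

In an ideal packing, all cells between two consecutive layers generate the same lattice. At most two lattices occur, and they are mirror images in the layer plane. So the cells met by a developed path trace out a connected subtree. *The path can cross an edge $\mathsf a$ only on a layer plane orthogonal to $n_{\mathsf a}$.*

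Call the diameter of this subtree the *span* of the path. For $d=2$, all developed cells generate the same lattice, and we define the span to be zero.

**Lemma C.3.** A loop of span at most $D$ that has an $E$-close development with $2E<3^{-D}$ has trivial holonomy.

*Proof.* Let $p$ be a vertex of the first developed cell, and let $\Lambda$ be its lattice. Consecutive cells share a vertex. So all vertices of the cells met lie in $p+3^{-D}\Lambda$, which is $3^{-D}$-separated. The holonomy sends each vertex of the first cell into this set and moves it by at most $2E$. It therefore fixes the cell pointwise. ∎

### C.3 Proof of Proposition C.1

Unsubscripted constants in this proof are absolute. First choose $\beta>0$ sufficiently small, with $20\log3/\log(1/\beta)\le\gamma/4$. Then choose $H\ge10$ with $\beta^{-2}\le H^{\gamma/4}$. Finally take $R$ large, and put

$$\eta=R^{-\gamma/2},\qquad E=\eta\log^2R,\qquad r_k=100H^k.$$

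"Most" means all but a proportion $C\beta$. Define the open sets

$$G(\lambda,r)=\Big\{x:\int_{B(x,s)}e<\lambda s^{d-1}\text{ for all }1\le s\le r\Big\},$$
$$G_k=G(\eta\beta^{2k},10r_k),\qquad G_k'=G(\eta\beta^{2k+1},20r_k).$$

Then $G_{k+1}\subset G_k'\subset G_k\subset G$.

**(Covering estimate.)** Let $x\in G(\beta\lambda,r')$, $s\ge1$ and $2s+r\le r'$. Then $B(x,s)\setminus G(\lambda,r)$ is covered by balls with radii $t_i\ge1$ such that

$$\sum_it_i^{d-1}\le C\beta s^{d-1}.\tag{8}$$

Indeed, a violating radius $t$ at a point of $B(x,s)$ satisfies $\lambda t^{d-1}\le\beta\lambda(s+t)^{d-1}$, so $t\le s$. Vitali's covering lemma inside $B(x,2s)$ gives (8). For $s\le2$ the covering must be empty.

We also use two elementary facts about the segment between independent uniform points of a ball $B$ of radius $s$. It meets a given ball of radius $t$ with probability at most $C(t/s)^{d-1}$. And for $f\ge0$,

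$$\mathbb E\int_{[z,z']}f\le Cs^{1-d}\int_Bf,\tag{9}$$

because $(1-t)z+tz'$ has density at most $2^d/|B|$.

We prove the following by induction, up to the first $k$ with $r_k\ge R$.

> $(\mathrm I_k)$ For every $x\in\mathbb R^d$, the set $G_k\cap B(x,r_k)$ carries an $E$-close development.

If $B(x,r_0)$ meets $G_0$, then $\bar e\le C\eta$ on this whole ball. The ball is simply connected and has a $C\eta$-close development, which proves $(\mathrm I_0)$.

Now assume $(\mathrm I_k)$ with $r_k<R$, and put $s_0=r_k/20$.

**Step 1: large components.** For $y\in G_k'$ and $1\le s\le2s_0$, let $U(y,s)$ be the component of $y$ in $G_k\cap B(y,s)$. We claim that it contains most of $B(y,s)$.

For $s\le2$ it is the whole ball. For larger $s$, (8) shows that some point sees most of the ball along segments in $G_k$. By induction on dyadic scales, the component of that point meets $U(y,s/2)$, so it contains $y$.

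By $(\mathrm I_k)$, every chart at $y$ extends uniquely to a development over $U(y,s)$.

**Step 2: paths have small span.** We show that a path in $G_k'$ of length at most $24r_{k+1}$ has span $D$ satisfying

$$3^D\le C_HR^{\gamma/4}.\tag{10}$$

Only $d=3$ needs proof. Fix $B=B(y,s)$ as in Step 1, and use the $E$-close development on $G_k\cap B(y,r_k)$. Almost every point of $U(y,s)$ has one lattice, and these lattices lie in one tree.

Let $\mathsf a,\mathsf b$ be distinct edges with a common vertex. Let $A_{\mathsf a}$ be the set of points of $U(y,s)$ whose lattice is separated from that vertex by $\mathsf a$. Define $A_{\mathsf b}$ likewise. We claim that

$$|A_{\mathsf a}|\,|A_{\mathsf b}|\le C\beta|B|^2.\tag{11}$$

Choose a unit vector $u_2$ orthogonal to both normals, a unit vector $u_1\perp n_{\mathsf a},u_2$, and a unit vector $u_3\perp n_{\mathsf b},u_2$. This basis has bounded condition number. Join $w,w'\in B$ by three segments in the directions $u_1,u_2,u_3$, in that order. The polygon stays in $B(y,4s)$.

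For uniform $w,w'$, the two transverse coordinates of each segment have joint density at most $Cs^{-2}$. By (8), the polygon lies in $G_k$ with probability at least $1-C\beta$.

Suppose it does, with $w\in A_{\mathsf a}$ and $w'\in A_{\mathsf b}$. The corresponding polygon from $\phi(w)$ to $\phi(w')$ stays within $CE\le1$ of the first polygon. We can therefore follow its cells in the charts along the first polygon. Its first two segments lie in the plane through $\phi(w)$ orthogonal to $n_{\mathsf a}$. Its last segment lies in the plane through $\phi(w')$ orthogonal to $n_{\mathsf b}$.

There are only countably many developed vertices, so for almost all $w,w'$ neither plane is a layer plane. The first two segments then never cross $\mathsf a$, and the last never crosses $\mathsf b$. Their junction would lie beyond both edges, which is impossible in a tree. This proves (11).

Let $\mu(y,s)$ be a median of the distribution of lattices on $U(y,s)$, that is, a vertex whose removal leaves components of probability at most $\frac12$. Suppose that $B(y',s')\subset B(y,s)$ is another such ball, with $s'\ge\beta^{1/10}s$. Step 1 gives $U(y',s')\subset U(y,s)$. Computed in the same development,

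$$\operatorname{dist}\big(\mu(y,s),\mu(y',s')\big)\le1.\tag{12}$$

Otherwise, two consecutive edges between the medians would give sets of measures at least $|B|/3$ and $\beta^{3/10}|B|/3$, contradicting (11).

A single chart covers $B(y,1)$, so the lattices at $y$ are within distance 1 of $\mu(y,1)$. Iterating (12), they are within $C+10\log R/\log(1/\beta)$ of $\mu(y,s_0)$.

Now cut the path into $O(H)$ arcs of length at most $s_0$, with initial points $x_i$. The $i$th arc lies in $U(x_i,2s_0)$. For $y$ on that arc, (12) compares $\mu(y,s_0)$ with $\mu(x_i,2s_0)$. It also compares $\mu(x_{i+1},s_0)$ with $\mu(x_{i+1},2s_0)$. Thus
$$D\le CH+20\log R/\log(1/\beta),$$
which gives (10).

**Step 3: loops close and lengths are preserved.** Take a path and arcs as in Step 2. Let $\phi_i$ be the $E$-close development on $G_k\cap B(x_i,r_k)$. On $U(x_{i+1},s_0)$ we have $\phi_i=T_i\phi_{i+1}$ for an isometry $T_i$.

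Thus $|T_i-\mathrm{id}|\le2E$ on most of $B(x_{i+1},s_0)$. Since $T_i$ is affine, $|T_i-\mathrm{id}|\le CHE$ within distance 10 of the whole path. On the $i$th arc, the development along the path is $T_1\cdots T_{i-1}\phi_i$, so it is $CH^2E$-close.

For large $R$, (10) gives $CH^2E<3^{-D}/10$. Lemmas C.3 and C.2 now imply two facts.

- Every triangle with sides in $G_k'$ and perimeter at most $24r_{k+1}$ has trivial holonomy.
- Developing a segment in $G_k'$ of length at most $8r_{k+1}$ changes the distance between its endpoints by at most $C\int\bar e$, integrated over the segment. This constant does not depend on $H$ or $k$.

**Step 4: gluing.** Call $B(x,s)$ *admissible* if $x\in G_{k+1}$ and $1\le s\le4r_{k+1}$. Call a pair $z,z'$ *clear* if $[z,z']\subset G_k'$ and $\int_{[z,z']}\bar e\le\eta$. By (8) and (9), most pairs in an admissible ball are clear.

In such a ball, choose a point that forms clear pairs with most points. Continue a chart from it along the clear segments. Call the resulting family of charts, defined on most of the ball, a *sheet*. By Step 3, continuation along any clear segment between two points of its domain respects the sheet. Sheets have two further properties.

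*(S1) If the intersection of two admissible balls fills at least a tenth of each, any sheets on them agree, up to a single isometry, on most of the intersection.* Choose a point in both domains that is clear with most of the intersection, and align the two charts there. They then agree at every point of both domains that is clear with it.

*(S2) The map $\phi$ of a sheet is within $C\eta$ of an isometry on most of its ball.* Choose pairwise clear points $z_0,\dots,z_d$ in its domain, each clear with most points, and close to the vertices of a regular simplex of side $s/2$. By Step 3, their distances are preserved up to $C\eta$. So $\phi$ is within $C\eta$ of an isometry at these points. For any $z$ in the domain that is clear with all of them, the $d+1$ distances determine $\phi(z)$ up to $C\eta$.

Fix a ball $B$ of radius $r_{k+1}$ containing a point $x\in G_{k+1}$. Choose a sheet on $B(x,4r_{k+1})$ whose isometry in (S2) is the identity. For $y\in G_{k+1}\cap B$, consider the balls
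$$B_j(y)=B(y,2^{1-j}r_{k+1}),\qquad j=0,1,\dots,$$
stopping when the radius lies in $[1,2)$. By (S1), choose on each a sheet that agrees with the preceding sheet on most of the smaller ball.

The last ball lies in $G_k'$, and its sheet comes from a single chart at $y$. Call that chart $\sigma_y$. By (S2), the isometries of consecutive sheets differ by at most $C\eta$ on the smaller ball. There are $O(\log R)$ balls, so
$$|\sigma_y-\mathrm{id}|\le C\eta\log R\le E\quad\text{on }B(y,5).$$

Finally, let $y'\in G_{k+1}\cap B$ with $|y-y'|\le\frac1{10}$. We claim that the sheets on $B_j(y)$ and $B_j(y')$ agree on most of the intersection. Agreement at the preceding scale makes them agree on more than half of it. The isometry in (S1) is therefore the identity, and (S1) gives the claim with its own constant. In particular, exceptional proportions do not accumulate over $j$.

At the last scale, $\sigma_y$ and $\sigma_{y'}$ agree. This proves $(\mathrm I_{k+1})$.

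**(Conclusion.)** Let $k$ be the first index with $r_k\ge R$, and put $G_*=G_k\cap B(0,R)$. By Vitali's lemma, $B(0,R)\setminus G_*$ is covered by balls with
$$\sum_it_i^{d-1}\le C\eta^{-1}\beta^{-2k}\int_{B(0,11HR)}e\le C_HR^{d-1-\gamma/4}.$$
This bounds the proportion of segments that leave $G_*$. ∎

## Appendix D. Proof of Proposition 4.4

We may assume $a<\frac14$. Multiply all lengths by $1/\delta$. Then $Y$ is 1-separated, the curvature is $O(\delta^2)$, and $\nabla^j\psi=O(\delta^j)$. For $z$ near the support of $\psi$, let $\nu(z)$ be the defect at the origin of $\exp_z^{-1}(Y\cap B(z,20))$.

If a coordinate map $F$ distorts distances by a factor $1+O(\varepsilon)$, with $\varepsilon\ge\delta^2$, then

$$e_{F(Y)}(F(z))=\nu(z)+O(\varepsilon).\tag{13}$$

This holds because, on a bounded ball, $F\circ\exp_z$ is within $O(\varepsilon)$ of an isometry with the same value at the origin.

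**(Density loss controls the defect.)** Let $\ell=\delta^{-1/2}$. Near the support of $\psi$, take a partition of unity $(\chi_i)$ on balls of radius $\ell$, with bounded overlap and $\nabla^j\chi_i=O(\ell^{-j})$.

Normal coordinates on the tripled balls have distortion $O(\delta^2\ell^2)=O(\delta)$. After a dilation by $1+C\delta$, the image of $Y$ is 1-separated. Apply Proposition B.1 to $\varphi_i=\chi_i\psi$ in these coordinates. For every $z$ in the tripled ball,
$$\|\nabla\varphi_i\|_\infty\le C\psi(z)/\ell+C\delta,\qquad\|\nabla^2\varphi_i\|_\infty\le C\delta.$$
The total volume involved is $O(\delta^{-d})$. Summing over $i$ and using (13) gives

$$\int\psi-v_d\sum_Y\psi\ge(c-C/\ell)\int\psi\nu-C\delta^{1-d}.\tag{14}$$

**(Curvature forces a defect.)** Put
$$R=\delta^{-2/3+a/4},\qquad\varepsilon=\delta^2R^2=\delta^{2/3+a/2}.$$
Then $\varepsilon R\le R^{-a}$, $\delta=o(\varepsilon)$ and $\varepsilon R^2\to\infty$. Let $H$ correspond to $\gamma=a/2$ in Proposition C.1.

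There is an open set, fixed before rescaling, on which $\psi\ge c$ and some sectional curvature at each point has absolute value at least $c\delta^2$. We claim that, for every $q$ in it,

$$\int_{B(q,11HR)}\nu\ge c\,\varepsilon R^d.\tag{15}$$

We may assume that the integral is at most $\varepsilon R^d$. Use normal coordinates on $B(q,12HR)$, and let $X$ be the image of $Y$. By (13),
$$\int_{B(0,11HR)}e_X\le C\varepsilon R^d\le R^{d-1-\gamma}.$$
Proposition C.1 gives $G_*$ and a $\frac1{10}$-close development $\phi$.

The Christoffel symbols are $O(\delta^2R)$. So geodesics between points of $B(0,R)$ stay within $O(\varepsilon R)\le1$ of the corresponding segments. On a bounded ball about $z$, the change to normal coordinates at $z$ is affine up to $O(\delta)$, and the metric $g$ is constant up to $O(\delta)$.

Put $\bar\nu(w)=\int_{B(w,1)}\nu$, and choose $z\in B(w,1)$ with $\nu(z)\le\bar\nu(w)$. In the constant metric $g(z)$, the set $X$ matches an ideal packing near $w$ with error $O(\bar\nu(w)+\delta)$. By the discreteness of squared distances, this ideal patch is congruent to the one defining the chart at $w$. The construction of charts commutes with affine maps. Hence Lemma C.2 applies with $\lambda=C(\bar\nu+\delta)$, and every segment $[x,y]\subset G_*$ satisfies

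$$\big|d_g(x,y)^2-|\phi(x)-\phi(y)|^2\big|\le CR\int_{[x,y]}(\bar\nu+\delta).\tag{16}$$

For four points $x,x+u,x+v,x+u+v$, let $\Pi$ be the sum of the squared diagonals minus the sum of the squared sides. For their developed images,
$$\Pi_\phi=-|\phi(x)-\phi(x+u)-\phi(x+v)+\phi(x+u+v)|^2,$$
so $|\Pi_\phi|\le1$. For the Riemannian distances, the standard expansion
$$d_g(x,y)^2=|x-y|^2-\tfrac13\mathrm{Rm}_q(x,y,y,x)+O(\delta^3R^5)$$
gives
$$\Pi_g=\tfrac13\mathrm{Rm}_q(u,v,v,u)+O(\delta^3R^5).$$

Let $u_0,v_0$ be an orthonormal basis of a plane whose sectional curvature has absolute value at least $c\delta^2$. Choose $x,u,v$ independently and uniformly in balls of radius $c'R$ about $0$, $Ru_0/4$ and $Rv_0/4$. If $c'$ is small, then $|\Pi_g|\ge c\,\varepsilon R^2$ for every choice.

Each pair of the four points has density at most $CR^{-2d}$. So all six segments lie in $G_*$ with probability $1-o(1)$. Apply (16) on that event, take expectations, and use (9):
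$$c\,\varepsilon R^2\le1+C\delta R^2+CR^{2-d}\int_{B(0,R+1)}\nu.$$
This proves (15).

Averaging (15) over $q$ gives $\int\psi\nu\ge c\,\varepsilon\delta^{-d}$. Insert this into (14) and undo the rescaling. The loss is at least $c\varepsilon-C\delta$, which exceeds $\delta^{2/3+a}$ for small $\delta$. ∎

## Appendix E. Proof of Theorem 4.5

By Lemma 4.1, it suffices to prove the statements for $\mathcal W_1$. We may assume that $N$ is large.

Suppose the whole front is $(K,R,\eta)$-modelled, and $Y$ is $\delta$-separated with $\#Y\asymp\delta^{-d}$. Apply Proposition 4.3 to $f=1$ and to an arbitrary 1-Lipschitz $f$ with minimum zero. Duality gives

$$\mathcal W_1(Y)\le C(\eta+\delta/R+\Delta).\tag{17}$$

**(a)** Projection onto tangent planes shows that $\mathcal T$ is $(0,R,CR^2)$-modelled for small $R$. Taking $R=\delta^{1/3}$ in (17) gives $\mathcal W_1(Y_N)\le C\delta_N^{2/3}$.

The same choice with $f=1$ gives

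$$N_{\rm pack}(\delta)=\rho_0(1)\,\delta^{-d}|\mathcal T|\big(1+O(\delta^{2/3})\big).\tag{18}$$

For an $N$-point design with separation at least $\delta=(1-\tau)\delta_N$, (18) and Lemma A.1 give $\Delta\le C(\tau+\delta^{2/3})$. Apply (17) again.

**(b)** For a curve, use arclength. In constant curvature $K$, each point has arbitrarily small neighborhoods whose intersections with $\mathcal T^\circ$ are simply connected and uniformly quasiconvex, because the boundary is Lipschitz. Each such intersection admits a local isometry into $\mathbb X_K$. Its second derivatives in coordinates are bounded, so it is injective when the neighborhood is small.

By compactness, $\mathcal T$ is $(K,R,0)$-modelled for a fixed $R$. Now (17) gives $\mathcal W_1(Y_N)\le C\delta_N$.

**(c)** Balls of radius $cN^{-1/d}$ about $N$ points cover at most half of the volume of $\mathcal T$. Test against $f=\operatorname{dist}(\cdot,Y)$.

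**(An estimate for (d) and (e).)** Let $d\in\{2,3\}$ and $0<a<\frac1{15}$. Suppose that an $N$-point $\delta$-separated set $Y$ satisfies

$$\Delta\le C\delta,\qquad\mathcal W_1(Y)\le\delta^{2/3+5a}.\tag{19}$$

Let $p$ be an interior point at which all sectional curvatures equal $K$. Put $r=\delta^a$ and $R=(\delta/r)^{1/3}\le r$. The sectional curvatures on $\mathcal T\cap B(p,3r)$ are $K+O(r)$. By Rauch's comparison theorem, $\mathcal T\cap B(p,r)$ is $(K,R,CrR^2)$-modelled.

The function $f(y)=(r-|y-p|)_+$ has integral comparable to $r^{d+1}\ge\delta^{4a}$. Proposition 4.3 and (19) give, respectively,

$$\frac{\sum_Yf}{\int f}=\rho_K(\delta)\big(1+O(\delta^{2/3+a/3}+\delta^{1-4a})\big),\qquad\frac{\sum_Yf}{\int f}=\frac N{|\mathcal T|}\big(1+O(\delta^{2/3+a})\big).$$

Therefore

$$N/|\mathcal T|=\rho_K(\delta)\big(1+O(\delta^{2/3+a/3})\big).\tag{20}$$

**(d)** Suppose (19) holds for infinitely many $Y_N$, with $\delta=\delta_N$. Apply (20) at the point where the curvature vanishes. Since $\rho_0(1)\ge1/v_d$,
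$$v_d\delta^dN/|\mathcal T|\ge1-C\delta^{2/3+a/3}.$$
Choose $\psi$ on $\mathcal T^\circ$ as in Proposition 4.4. By (19),
$$v_d\delta^d\sum_{Y_N}\psi\ge\int\psi-C\delta^{2/3+a/3}.$$
Euclidean separation implies geodesic separation, so this contradicts Proposition 4.4 with exponent $2/3+a/4$.

Hence $\mathcal W_1(Y_N)>\delta_N^{2/3+5a}$ for all large $N$. Since $a$ is arbitrary, part (a) completes the proof.

**(e)** The front is connected and its curvature is continuous and non-constant. So two interior points have curvatures $K\ne0$ and $\lambda^2K$, with $0<\lambda<1$. Put $\Phi(\delta)=v_2\delta^2\rho_K(\delta)$. By scaling,
$$v_2\delta^2\rho_{\lambda^2K}(\delta)=\Phi(\lambda\delta).$$

By (a), the limit superior is at most $-\frac13$. If it were smaller, then for some $a\in(0,\frac1{15})$ we would have $\mathcal W_1(Y_N)\le N^{-1/3-3a}$ for all large $N$.

For any small $\delta$, take $N=N_{\rm pack}(\delta)$. Then $Y_N$ is $\delta$-separated, $\Delta=0$, and (19) holds. Applying (20) at both points gives
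$$|\Phi(\delta)-\Phi(\lambda\delta)|\le C\delta^{2/3+a/3}.$$
By (18) and (20), $\liminf_{\delta\to0}\Phi(\delta)\ge1$. Summing along $\delta,\lambda\delta,\lambda^2\delta,\dots$ yields
$$\Phi(\delta)\ge1-C\delta^{2/3+a/3}.$$

On the other hand, apply Proposition 4.4 on $\mathbb X_K$ to an invariant random $\delta$-separated set, and take expectations. This gives $\Phi(\delta)\le1-c\,\delta^{2/3+a/4}$. The two bounds are incompatible for small $\delta$. ∎
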